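# Recommending with Ranked Lists

Claude

*Autonomous unpublished manuscript*

## Abstract

Durvasula, Wang and Kominers showed that a new service can lower its regret by reading the recommendations its users receive elsewhere. Their analysis assumes that one rated recommendation reveals a user's source parameter exactly, which requires an infinite catalog. We determine how much of the gain survives when the source has $K$ items in $\mathbb R^a$ and each user shares a ranked list of the best $m$. There can be about $K^m$ such lists, so one might expect a short list to replace a large catalog. We show that it cannot. For **every** catalog, the list of a user drawn from any log-concave distribution has entropy at most $\log K+O(a\log m)$. With $N$ rounds per user, the best catalog removes about $\log(K/m)/\log(\sqrt N/m^2)$ dimensions from the target problem, and we prove upper and lower regret bounds of this form. If $K\le2^a$ and $N\ge a^2\,\mathrm{poly}(m)$, the minimax regret is that of ignoring the source, up to a logarithmic factor. In contrast, recommendations drawn from separate categories recover the full gain with a polynomial catalog.

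## 1 Introduction

A new recommendation service knows little about its users, but established services already know a great deal. Durvasula, Wang and Kominers [1] proposed that users hand the new *target* service the recommendations made for them by an existing *source*. If the source explains a fraction $\kappa$ of the target's dimensions, their skyline agent improves on LinUCB by a factor $1-\kappa$.

This guarantee rests on an idealization. The source's best item is taken to point exactly along the user's source parameter. A finite catalog only places that parameter in a cell, and making all cells small takes exponentially many items. The natural repair is to share a whole ranked list, which costs the user almost nothing. We ask how far this repair can extend the results of [1].

For intuition, consider a new bookshop that reads its customers' film recommendations. A customer's best film out of $K$ carries at most $\log K$ nats. A top-ten list could seemingly carry ten times as much, since there are twenty-dimensional catalogs in which every set of ten films is somebody's top ten [7]. We show that nearly all of these lists belong to almost nobody. However the films are embedded, the nine extra entries add an amount that does not grow with $K$.

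The reason is geometric. Take two customers who both rank some film highly. Any film that beats it for a customer on the segment between them must beat it for one of the two. So few films compete along the segment, and the list changes only $O(m^2)$ times. We turn this observation into a description of a typical cell, and then into regret bounds.

Section 2 gives the model and discusses prior work. Section 3 determines what a list reveals. Section 4 derives the minimax regret, and Section 5 gives an interface that avoids the lower bound. Section 6 concludes. Proofs are in Appendix A.

## 2 Preliminaries

### 2.1 Framework

We use the one-target model of [1]. User $u\in[U]$ has a vector $\theta^u\in\mathbb R^n$ with $\|\theta^u\|\le1$. The source and target matrices are $A\in\mathbb R^{a\times n}$ and $B\in\mathbb R^{b\times n}$, and we normalize both to have orthonormal rows. Put
$$\kappa=\frac{\dim(\operatorname{Row}A\cap\operatorname{Row}B)}{b},\qquad k=(1-\kappa)b .$$
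At time $h\in[H]$, user $u_h$ arrives. The agent picks $x$ from a finite subset $\mathcal A_h$ of the unit ball and observes $\langle x,B\theta^{u_h}\rangle$ plus independent $1$-subgaussian noise. Arrivals and decision sets are fixed in advance, and each user appears $N=H/U$ times. We write $R_H$ for the expected regret. We assume $a\ge2$, $\kappa>0$, $n\ge a+k$ and $N\ge\max\{b^2,2\}$.

Ignoring the source gives regret $O(b\sqrt{UH}\log N)$. The *skyline* agent, which knows $A$, $B$ and every source parameter $s^u=A\theta^u$, has regret $O(k\sqrt{UH}\log N)$. (The skyline theorem in [1] is printed without the factor $\sqrt U$ that its proof gives.)

**What the user shares.** A *catalog* consists of at most $K$ items $p$, with feature vectors $\alpha_p\in\mathbb R^a$ and scores $f_p(s)=\langle\alpha_p,s\rangle$. Items are ranked by score, with ties broken by index. We write $q\succ_sp$ when $q$ is ranked above $p$ at $s$.

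Fix $1\le m\le K$. The *list* $L(s)$ is the ordered sequence of the best $m$ items, or the full ranking if there are fewer. The agent knows the catalog, and receives $L(s^u)$ together with the exact score of its first item. For $m=1$ this is the information given in [1]. We study
$$R^*(K,m)=\inf_{\text{catalog}}\ \sup_{A,B}\ \inf_{\text{agent}}\ \sup_{\text{users, decision sets, noise}}R_H ,$$
with $a,b,\kappa$ fixed. The catalog is thus designed to help the agent, and the agent knows $A$ and $B$. Our lower bounds therefore also apply to agents that must learn the matrices.

**Notation.** The *cell* of $s$ is the set of points that have the same list as $s$ and agree with $s$ on whether the top score is positive. Cells are convex. We write $\mathbb B$ for the unit ball of $\mathbb R^a$, $P_E$ for orthogonal projection onto $E$, and $\operatorname{Ent}$ for Shannon entropy. The letters $c,C$ and all implied constants are absolute.

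### 2.2 Related Work

**Shared representations in bandits.** The works [2, 3, 4] study the cost of learning a subspace shared by many tasks. The obstruction we find remains when the subspace is known.

**Counting rankings.** There are at most $K^m$ lists, and $K^{O(a)}$ complete rankings [5, 6]. The resulting entropy bound $O(\min\{m,a\}\log K)$ is the best order we know of in earlier work on arbitrary catalogs. Counting cannot give our bound, because cyclic polytopes realize all $\binom Km$ top sets when $a\ge2m$ [7]. Weller et al. [8] obtain a packing bound by requiring a score margin. We make no margin assumption.

**Voronoi diagrams.** In the plane, the diagram of the $m$ nearest sites in order has complexity $O(Km^3)$ [9]. In higher dimensions, worst-case diagrams can have quadratically many regions [10], while linear bounds hold for random sites [10, 11]. Our bounds are linear in $K$ for arbitrary sites, after discarding a small fraction of the volume.

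**Permutation quantization.** The case $m=K$ is frame permutation quantization [12], for which simulations show error decaying as $m^{-2}$. We treat all $m\le K$.

**Techniques.** We use the random sampling method of Clarkson and Shor [13]. Replacing many thin regions by a few fat convex bodies is in the spirit of economic cap coverings [14]. The bandit steps are standard: hypercube lower bounds [17], and LinUCB [15] with a radius enlarged for misspecification [16].

## 3 One List, Many Items

The first two results hold for arbitrary *affine* scores $f_p$. They therefore cover item biases and nearest-neighbor rankings. Let $\mu$ be the uniform distribution on a convex body $\Omega\subset\mathbb R^a$, and let $\delta\in(0,1)$.

**Theorem 1 (Typical cells are fat).** *Let $\lambda=\delta^2/(1024a^3m^2)$. For every catalog and all $s\in\Omega$ outside a set of measure at most $\delta$, there is a convex body $D$ with $s\in D\subseteq\Omega$ such that*
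$$\mu(D)\ge\frac{\delta m}{4K}\qquad\text{and}\qquad s+\lambda(D-D)\subseteq\text{the cell of }s .$$

In words, the catalog divides the users into about $K/m$ regions. Within a region, the list improves precision by a factor of at most $m^2\operatorname{poly}(a/\delta)$ in each direction. If we only count lists, a second argument removes the powers of $a$.

**Theorem 2 (Few typical lists).** *For every catalog, some family of at most $K(2m/\delta)^{Ca}$ lists contains $L(s)$ with $\mu$-probability at least $1-\delta$. If $s$ has any log-concave density, then*
$$\operatorname{Ent}(L(s))\le\log K+Ca\log m .$$

**A matching catalog.** We now return to linear scores. Define $\varepsilon_0=0$ and
$$\varepsilon_j=\frac1{m^2}\Big(\frac mK\Big)^{1/j}\qquad(j\ge1).$$
Our construction replaces each point of a coarse net by a cluster of near-duplicates. The order within a cluster encodes the fine position of the user.

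**Lemma 3.** *For $j\ge1$ and $d=j+1$, there are a catalog of at most $K$ items in $\mathbb R^d$ and a vector $z(L)$ for each list $L$ such that every $y\in\mathbb R^d$, with top score $\beta$, satisfies*
$$\|y-\beta z(L(y))\|\le96\,d^{11/2}\varepsilon_j\|y\| .$$

Together with Theorem 1, this identifies the exact coefficients of $\log K$ and $\log m$.

**Theorem 4 (Information in a list).** *For $s$ uniform on $\mathbb B$,*
$$\sup_{\text{catalog}}\operatorname{Ent}(L(s))=\log K+(2a-3)\log m\pm O(a\log a).$$

At $a=3$, this agrees with the planar count $Km^3$ of [9].

## 4 One List, One Target, Many Users

Suppose the catalog is spent on resolving $j$ source directions to precision $\varepsilon_j$. The rating resolves one more. The agent must then learn at most
$$d_j=\min\{b,\ k+a-1-j\}$$
dimensions for each user. This suggests the per-user regret
$$\Phi(t)=\min_{0\le j\le a-1}\big\{d_j\sqrt N+t\,\varepsilon_jN\big\}.$$
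No catalog does substantially better.

**Theorem 5 (Minimax regret).** $\quad c\,U\,\Phi(a^{-4})\le R^*(K,m)\le C\,U\,\Phi(a^6)\log N$.

**Corollary 6.** *Let $1\le j\le a-1$ and $\Delta_j=\min\{b,k+a-j\}\sqrt{UH}$.*

1. *If $K\le m\big(\sqrt N/(a^5m^2)\big)^j$, then $R^*\ge c\Delta_j$.*
2. *If $K\ge m\big(a^6\sqrt N/m^2\big)^j$, then $R^*\le C\Delta_j\log N$.*

For example, let $K=N^{10}$, with $a$ and $m$ subpolynomial in $N$. The list then resolves about twenty directions, whatever its length. Counting lists would allow about $20m$.

The lower bound uses Gaussian noise and a single fixed decision set, chosen after the catalog. Theorem 2 shows that the failure sets in almost as soon as learning is possible.

**Theorem 7 (No gain from the source).** *If $a\ge4$ and $N\ge a^2(2m)^CK^{6/a}$, then $R^*(K,m)\ge c\,b\sqrt{UH}$, even when $\kappa=1$.*

When $a=b$, the factor $a^2$ is necessary, since regret never exceeds $2H$.

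## 5 Many Shelves, One Target, Many Users

The lower bounds exploit the fact that all $m$ recommendations come from one ranking. Suppose the source instead divides its catalog into $m$ *shelves*, as a film service does with genres. The user shares the best item on each shelf, says which of them is best overall, and rates that one.

**Theorem 8 (Shelves recover the skyline).** *There is a catalog of $K=O(a^{5/2}\sqrt N)$ items on $m=\binom a2$ shelves such that, for all $A$ and $B$, some agent has regret*
$$O\big((k+1)\sqrt{UH}\log N\big).$$
*If $a\ge4$ and $N\ge a^C$, then a single ranked list with the same $K$ and $m$ gives $R^*(K,m)\ge c\,b\sqrt{UH}$.*

The two interfaces use the same numbers of items, recommendations and ratings. Up to logarithmic factors, one attains the skyline with one extra dimension, and the other gives no worst-case benefit.

## 6 Conclusion

A ranked list reveals much less than the number of possible lists suggests. This gives quantitative support to the privacy motivation of [1]. It also limits the method: with short lists, the factor $1-\kappa$ requires a catalog exponential in the number of dimensions saved.

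Two questions remain. The thresholds in Corollary 6 differ by a power of $a$ inside the base, and we do not know the right power. Our upper bounds also assume known task matrices, and learning those matrices from lists is open.

## A Proofs Omitted from the Main Text

We use two standard facts repeatedly.

**(J)** By John's theorem, every symmetric convex body $W\subset\mathbb R^a$ has an ellipsoid $\mathcal E$ with $\mathcal E\subseteq W\subseteq\sqrt a\,\mathcal E$.

**(S)** A subset of $\mathbb B$ with width at most $w$ in each of $j$ orthonormal directions occupies a fraction at most $(w\sqrt a)^j$ of $\mathbb B$. Indeed, let $\omega_i$ be the volume of the $i$-dimensional unit ball. The subset has volume at most $w^j\omega_{a-j}$, and $\omega_{i-1}/\omega_i\le\sqrt i$.

### A.1 Proof of Theorem 1

Assume first that the catalog has at least $2m$ items. Let $\Gamma_p$ be the set of $s\in\Omega$ at which $p$ has rank between $m$ and $2m-1$. Each $s\in\Omega$ lies in exactly $m$ of these sets.

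**Lemma 9.** *For every item $p$ and convex body $D\subseteq\Omega$, the points $s\in D\cap\Gamma_p$ whose cell does not contain $s+\lambda(D-D)$ have measure at most $16a^3m^2\lambda\,\mu(D)$.*

*Proof.* Put $\eta=a\lambda$. Consider a line $s_t=s_0+tv$, and let $I$ be the convex hull of $\{t:s_t\in\Gamma_p\}$. Along the line, each comparison between two items switches at most once. So does each condition $f_q>0$.

Let $S$ be the set of items that beat $p$ somewhere on $I$. Since $S$ is finite, there are $t_1\le t_2$ with $s_{t_1},s_{t_2}\in\Gamma_p$ such that each member of $S$ beats $p$ somewhere on $[t_1,t_2]$. It then beats $p$ at $t_1$ or at $t_2$. Hence $|S|\le4m-4$.

Mark the endpoints of $I$, the switching points of pairs in $S\cup\{p\}$, and the points where the scores of these items change sign. There are at most $2+\binom{4m-2}2\le8m^2$ marks.

Suppose that $s_t\in\Gamma_p$ and that $t$ is farther than $\eta$ from every mark. On $[t-\eta,t+\eta]\subseteq I$, the ranking from the top down to $p$ is constant, and so is the positivity of the top score. Since $p$ has rank at least $m$, both points $s_t\pm\eta v$ lie in the cell of $s_t$. The points of $\Gamma_p$ on the line for which this fails therefore have total length at most $16m^2\eta\|v\|$.

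Now let $v\in D-D$. The length of the chord of $D$ in direction $v$ is a concave function on the projection $D'$ of $D$ onto $v^\perp$, with maximum at least $\|v\|$. The region under its graph contains a cone, so $\|v\|\operatorname{vol}_{a-1}(D')\le a\operatorname{vol}(D)$. By Fubini's theorem, the failing points of $D\cap\Gamma_p$ have measure at most $16am^2\eta\,\mu(D)$.

Apply this to the $a$ semi-axes $v_i$ of the ellipsoid $\mathcal E$ given by (J) for $D-D$. If $s$ fails for none of them, then by convexity its cell contains $s+\eta\operatorname{conv}\{\pm v_i\}$. Finally, $\operatorname{conv}\{\pm v_i\}\supseteq\mathcal E/\sqrt a\supseteq(D-D)/a$. ∎

Form a sample $\mathcal R$ by keeping each item independently with probability $\rho=\delta/(8m)$. Define the convex sets
$$D_p=\{s\in\Omega:\ p\succ_sq\ \text{ for all }q\in\mathcal R\setminus\{p\}\}.\tag{1}$$
If $r$ items beat $p$ at $s$, then $\Pr[s\in D_p]=(1-\rho)^r$. Hence
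$$\mathbb E\sum_p\mu(D_p)\le1/\rho,\qquad\mathbb E\sum_p\mu(\Gamma_p\setminus D_p)\le2m^2\rho .$$
Divide each sum by its bound and add them. This shows that some sample makes both sums at most twice their bounds, that is, at most $16m/\delta$ and $\delta m/2$. Fix that sample, and replace each $D_p$ by its closure.

Say that a pair $(s,p)$ with $s\in\Gamma_p$ *fails* if $s\notin D_p$, if $\mu(D_p)<\delta m/(4K)$, or if the cell of $s$ does not contain $s+\lambda(D_p-D_p)$. By Lemma 9, the measure of failing points, summed over $p$, is at most
$$\frac{\delta m}2+\frac{\delta m}4+16a^3m^2\lambda\cdot\frac{16m}\delta=\delta m .$$
So the points for which all $m$ pairs fail have measure at most $\delta$. Every other point satisfies the theorem with some $D=D_p$.

If the catalog has fewer than $2m$ items, take $D=\Omega$ and mark all switching points and sign changes on each line. The proof of Lemma 9 then bounds the exceptional measure by $16a^3m^2\lambda\le\delta$. ∎

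### A.2 Proof of Theorem 2

The new ingredient is that a very small intersection of a few small caps lies mostly near the boundary.

**Lemma 10.** *Let $\nu$ be uniform on a convex body $D\subset\mathbb R^a$ with centroid $0$. Let $P$ be an intersection of at most $m$ half-spaces, each of $\nu$-measure less than $1/4$. If $\nu(P)\le\gamma^a$ with $0<\gamma\le1/4$, then for $\zeta\in(0,1)$,*
$$\nu\big(P\cap(1-\zeta/a)D\big)\le\nu(P)\exp\Big(-\frac{\zeta}{64\gamma\sqrt m}\Big).$$

*Proof.* Assume $\nu(P)>0$. Write the half-spaces as $\langle h_i,y\rangle\ge\ell_i$, scaled so that $\langle h_i,y\rangle$ has variance one under $\nu$. A log-concave real variable with mean zero and variance one is nonnegative with probability at least $1/e$, and has density at most one [18, Lemmas 5.4 and 5.5]. Hence $\ell_i\ge1/e-1/4>1/10$.

Pick $x\in D\cap P$ and let $t=15\sqrt m$. For $y\in D$, the point $(1+t)x+y$ lies in $(2+t)D$. It also lies in $P$ if $\langle h_i,y\rangle\ge-t\ell_i$ for all $i$. By Chebyshev's inequality, this holds with $\nu$-probability at least $1-100m/t^2>1/2$.

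Let $g(u)=(\operatorname{vol}(uD\cap P)/\operatorname{vol}D)^{1/a}$. We have shown that $g(2+t)\ge1/2$, while $g(1)\le\gamma\le1/4$. The slope between these two points is at least $1/(64\sqrt m)$. By the Brunn–Minkowski inequality, $g$ is concave where it is positive. So either $g(1-\zeta/a)=0$, or
$$g(1-\zeta/a)\le g(1)-\frac{\zeta}{64a\sqrt m}\le g(1)\Big(1-\frac\zeta{64a\gamma\sqrt m}\Big).$$
Raising to the power $a$ proves the lemma. ∎

**The count for $m>a$.** For each point $s$ covered by Theorem 1, the cell contains $s+\lambda(D-s)\subseteq\Omega$. It therefore has measure at least $\lambda^a\delta m/(4K)$. Since $1/\lambda\le1024m^5/\delta^2$, the count follows.

**The count for $m\le a$.** A catalog with at most $m$ items has at most $m!\le m^a$ lists, so assume there are more items. Let $p(s)$ be the item of rank $m$. Define $D_p$ by (1), now with $\rho=\delta/(33m)$. For a set $T$ of items other than $p$, let
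$$D_{p,T}=\{s\in D_p:\ q\succ_sp\ \text{ for all }q\in T\},\qquad Z_i=\sum_p\sum_{|T|=i}\mu(D_{p,T}).$$
Then $\mathbb EZ_i\le\sum_{r\ge0}\binom ri(1-\rho)^r\le\rho^{-i-1}$, and $\mathbb E\,\mu\{s\notin D_{p(s)}\}\le m\rho$. As before, we can fix a sample for which
$$\mu\{s\notin D_{p(s)}\}\le4m\rho,\qquad Z_0\le4\rho^{-1},\qquad Z_1\le4\rho^{-2},\qquad\sum_{i<m}Z_i\le8\rho^{-m}.$$

Call $q$ *heavy for $p$* if $\mu(D_{p,\{q\}})\ge\mu(D_p)/4$. Given $s$, put $p=p(s)$, and let $T$ consist of those of the first $m-1$ items that are not heavy for $p$. We discard the following points in turn.

1. Points with $s\notin D_p$. These have measure at most $4m\rho$.
2. Points with $\mu(D_p)<\rho/K$. These have measure at most $\rho$.
3. Points for which more than $\rho^{-3}$ items are heavy for $p$. These have measure at most $4\rho^3Z_1\le16\rho$.
4. Points outside the copy of $D_p$ shrunk about its centroid by the factor $1-\rho^2/a$. These have measure at most $\rho^2Z_0\le4\rho$.
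5. Points with $\mu(D_{p,T})\le\rho^{5a}\mu(D_p)$.

For the last class, apply Lemma 10 with $\zeta=\rho^2$ and $\gamma=\rho^5$. Since $1/\rho\ge33m$, the exponential factor is at most $\exp(-2m/\rho)\le\rho^{m+1}$. This class therefore has measure at most $\rho^{m+1}\sum_{i<m}Z_i\le8\rho$. In total we discard at most $33m\rho=\delta$.

Each remaining pair $(p,T)$ has $\mu(D_{p,T})\ge\rho^{5a+1}/K$, so there are at most $8K\rho^{-m-5a-1}$ such pairs. Given the pair, each of the first $m-1$ entries of the list lies in $T$ or is heavy. This leaves at most $(m+\rho^{-3})^m\le\rho^{-4m}$ lists per pair. Since $m\le a$, the total is at most $K\rho^{-12a}$.

**Entropy.** The case $m=1$ is trivial, so let $m\ge2$. First let $s\sim\mu$. Let $\mathcal L_i$ be the family for $\delta=2^{-i}$, and let $J$ be the first $i\ge1$ with $L(s)\in\mathcal L_i$. Then $\mathbb EJ\le2$, so $\operatorname{Ent}(J)=O(1)$ and
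$$\operatorname{Ent}(L)\le\operatorname{Ent}(J)+\mathbb E\log|\mathcal L_J|\le\log K+Ca\log m .\tag{2}$$

Now let $s$ have a log-concave density $g$. Put $Y=\log g(s)-\xi$, where $\xi$ is an independent standard exponential variable. Given $Y$, the vector $s$ is uniform on the convex set $\{\log g\ge Y\}$, so (2) bounds $\operatorname{Ent}(L\mid Y)$.

Every log-concave density on $\mathbb R^a$ satisfies $\operatorname{Var}(\log g(s))\le a$ [19]. Thus $\operatorname{Var}Y\le a+1$, and the Gaussian bound on differential entropy gives $I(s;Y)\le\frac12\log(2\pi e(a+1))-1$. We conclude using $\operatorname{Ent}(L)\le\operatorname{Ent}(L\mid Y)+I(s;Y)$. ∎

### A.3 Proof of Lemma 3

By homogeneity, assume $\|y\|=1$.

**A coarse net.** For an integer $G\ge1$, put $\tau=d/G$. Divide each facet of $[-1,1]^d$ into $G^j$ equal cubes. If $y'$ lies in the cube with center $w$, then $\langle w,y'\rangle\ge1$ and $\|w-y'\|\le\sqrt j/G$. So the tangent of their angle is at most $\|w\|\|w-y'\|\le\sqrt{dj}/G<\tau$.

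Normalize the centers and perturb them slightly. We obtain $2dG^j$ unit vectors, no $d+1$ of them on an affine hyperplane, with angular covering radius less than $\arctan\tau$.

**Short lists.** Suppose $m<2d^2$, so that $\varepsilon_j\ge K^{-1/j}/(4d^4)$. Note that $(2d)^{1/j}\le4$. If $K<2d$, then $z=0$ suffices. Otherwise, use the net with $G=\lfloor(K/2d)^{1/j}\rfloor$ as the catalog, and let $z$ be the top item. The error is at most $\tau\le8dK^{-1/j}\le32d^5\varepsilon_j$.

**Long lists.** Suppose $m\ge2d^2$. Put $G=\lfloor(K/m)^{1/j}\rfloor$ and $M=\lfloor m/(2d^2)\rfloor$. For each net vector $w$, choose an orthonormal basis $e_1,\dots,e_j$ of $w^\perp$. For a small $\eta>0$, replace $w$ by the cluster of $dM$ items
$$w+\eta\Big(e_r+\tau w-\frac{2\tau g}Mw\Big)\quad(1\le r\le j,\ 0\le g<M),\qquad w+\eta\,\frac{2\tau g'}{M^2}\,w\quad(0\le g'<M).$$
The catalog has $2d^2MG^j\le K$ items.

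No $d+1$ net vectors can tie in score. By compactness, the gap between the best and the $(d+1)$-st best net score is bounded away from zero over unit vectors $y$. Let $w$ be the net vector whose cluster contains the top item. For $\eta$ small enough, uniformly in $y$, the angle between $w$ and $y$ is at most $\arctan\tau$. Moreover, every item in the cluster of $w$ beats every item outside the clusters of the $d$ best net vectors. Those clusters contain $d^2M\le m$ items, so the whole cluster of $w$ is on the list.

Write $y=\langle w,y\rangle(w+\sum_rt_re_r)$, where $|t_r|\le\tau$. The order of the items indexed by $(r,g)$ and by $g'$ compares $t_r$ with
$$-\tau+2\tau\,\frac{gM+g'}{M^2}.$$
The list therefore gives estimates $\hat t_r\in[-\tau,\tau]$ with error at most $2\tau/M^2$. Put $z=w+\sum_r\hat t_re_r$. As $\eta\to0$, the top score $\beta$ approaches $\langle w,y\rangle$ uniformly. So for small $\eta$,
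$$\|y-\beta z\|\le3\tau\sqrt d/M^2\le96\,d^{11/2}\varepsilon_j ,$$
where we used $\tau\le2d(m/K)^{1/j}$ and $M\ge m/(4d^2)$. ∎

### A.4 Proof of Theorem 4

For the lower bound, use Lemma 3 with $j=a-1$. The points of $\mathbb B$ with a given list lie within distance $96a^{11/2}\varepsilon_{a-1}$ of a line. By (S), every list has probability at most $(192a^6\varepsilon_{a-1})^{a-1}$. Taking logarithms gives the bound.

For the upper bound, apply Theorem 1 with $\Omega=\mathbb B$, and let $s\ne0$ satisfy its conclusion. With linear scores, the cell of $s$ is a convex cone. It contains $s$ and $(1-\lambda)s+\lambda D$, and hence the translates
$$(1-\lambda)s+2\lambda i\,\frac{s}{\|s\|}+\lambda D,\qquad i=0,1,\dots,\lfloor1/(2\lambda)\rfloor .$$
These have disjoint interiors and lie in $2\mathbb B$. Scaling by $1/2$ shows that the cell has measure at least $2^{-a-1}\lambda^{a-1}\delta m/(4K)$. Therefore $Km^{2a-3}(a/\delta)^{Ca}$ lists cover measure $1-\delta$. The argument for (2) finishes the proof. ∎

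### A.5 Proof of Theorem 5 and Corollary 6

**Lemma 11 (From cells to regret).** *Fix a catalog. Let $s_0\in\mathbb B$, and let $W\subseteq\mathbb B$ be symmetric and convex, with $s_0+W$ inside one cell. Let $E\subseteq s_0^\perp$ have dimension $q$ with $1\le q\le\kappa b$, and suppose $P_EW\supseteq r\mathbb B\cap E$. Then for some $A$ and $B$, every agent has worst-case regret at least*
$$c\,U\big(k\sqrt N+\min\{q\sqrt N,\ rN\}\big).$$

*Proof.* Choose $V$ with $E\subseteq V\subseteq\mathbb R^a$ and $\dim V=\kappa b$. Working in $\mathbb R^a\oplus\mathbb R^k$, let $A$ be the projection onto the first summand. Let the rows of $B$ be an orthonormal basis of $V\oplus\mathbb R^k$.

*Users who share the same information.* Let $\alpha$ be the top item at $s_0$, and let $\beta=\langle\alpha,s_0\rangle$. For $w\in W$, both points $s_0\pm w$ lie in the cell, so $|\langle\alpha,w\rangle|\le|\beta|$.

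Given $v\in E$ with $\|v\|\le r/8$, choose $w\in W/4$ with $P_Ew=2v$. Let $t=\langle\alpha,w\rangle/\beta$, with $t=0$ if $\beta=0$. Then $|t|\le1/4$. Define
$$s(v)=\tfrac12\big((1-t)s_0+w\big)=\tfrac{1-t}2\Big(s_0+\tfrac w{1-t}\Big).$$
This vector lies in $\mathbb B$ and satisfies $P_Es(v)=v$. Its list is $L(s_0)$ and its rating is $\beta/2$. Thus what the user shares does not depend on $v$.

*A hypercube.* Let $e_1,\dots,e_q$ be an orthonormal basis of $E$, and put $r'=\min\{r/8,\ q/(2\sqrt N)\}$. For $\sigma\in\{\pm1\}^q$, let $x_\sigma=q^{-1/2}\sum_i\sigma_ie_i$. Give each user an independent uniform $\sigma^u$ and the vector $\theta^u=(s(r'x_{\sigma^u}),0)$. Use the decision set $\{B(x_\sigma,0)\}$ and standard Gaussian noise.

Arm $\sigma$ has mean reward $r'\langle\sigma,\sigma^u\rangle/q$, so each wrong sign costs $2r'/q$. Flipping one sign of one user changes the law of the history by KL divergence $2Nr'^2/q^2\le1/2$. By Pinsker's inequality, each sign is wrong in each round with probability at least $1/4$. The regret is therefore at least $Hr'/2$.

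If $k\ge1$, apply the same argument in $\{0\}\oplus\mathbb R^k$ with radius $k/(2\sqrt N)\le1$. There all source parameters vanish, and the regret is at least $Uk\sqrt N/4$. The larger of the two bounds gives the claim. ∎

**Lower bound.** Apply Theorem 1 with $\Omega=\mathbb B$ and $\delta=1/2$ to obtain $s_0$ and $D$. Put $W=\lambda(D-D)$. Let $\sigma_1\le\dots\le\sigma_a$ be the semi-axis lengths of the ellipsoid given by (J) for $D-D$.

Fix $1\le j\le a-1$. The width of $D$ along the $i$-th axis is at most $\sqrt a\,\sigma_i$. By (S), $m/(8K)\le\mu(D)\le(a\sigma_j)^j$. So $W$ contains a ball of radius $\lambda\sigma_j\ge c\,a^{-4}\varepsilon_j$ in the span of the last $a-j+1$ axes. That span meets $s_0^\perp$ in dimension at least $a-j$.

Apply Lemma 11 with $q=\min\{\kappa b,a-j\}$, noting that $k+q=d_{j-1}$. For $\Lambda=R^*/(cU)$ with $c$ small enough, we get
$$\Lambda\ge k\sqrt N,\qquad\Lambda\ge\min\{d_{j-1}\sqrt N,\ a^{-4}\varepsilon_jN\}\quad(1\le j\le a-1).$$
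Let $J$ be the least index with $d_J\sqrt N\le\Lambda$. It exists because $d_{a-1}=k$. If $J\ge1$, then $d_{J-1}\sqrt N>\Lambda$, which forces $a^{-4}\varepsilon_JN\le\Lambda$. The same inequality is trivial if $J=0$. Hence $\Phi(a^{-4})\le2\Lambda$.

**Lemma 12 (LinUCB with a hint).** *Suppose a user's reward parameter has norm at most one and equals $\hat\phi+\xi+e$. Suppose $\hat\phi$ is known, $\xi$ lies in a known $d$-dimensional subspace $F$, $\|\xi\|\le2$, and $\|e\|\le\varepsilon$ for a known $\varepsilon$. Then some agent has $N$-round regret at most $C(d\sqrt N+\sqrt{d+1}\,\varepsilon N)\log N$.*

*Proof.* If $d=0$, play greedily with respect to $\hat\phi$. Otherwise write $\bar x=P_Fx$. Subtract $\langle x,\hat\phi\rangle$ from each reward, and let $\hat\xi$ be the ridge estimate with design matrix $\Sigma=I+\sum\bar x_h\bar x_h^\top$.

By [15, Theorem 1], with probability at least $1-1/N$, the noise terms $\eta_h$ satisfy $\|\sum\eta_h\bar x_h\|^2_{\Sigma^{-1}}\le2\log N+\log\det\Sigma$ at all times. Also, $\|\sum\langle x_h,e\rangle\bar x_h\|_{\Sigma^{-1}}\le\varepsilon\sqrt N$. On this event,
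$$\|\hat\xi-\xi\|_\Sigma\le w:=2+\varepsilon\sqrt N+\sqrt{(d+2)\log(1+N)} .$$
Play the maximizer of $\langle x,\hat\phi+\hat\xi\rangle+w\|\bar x\|_{\Sigma^{-1}}$. Its regret in one round is at most $2w\|\bar x\|_{\Sigma^{-1}}+2\varepsilon$. The squares of these norms sum to at most $2d\log(1+N)$ [15, Lemma 11]. The Cauchy–Schwarz inequality gives the claim, and the failure event adds at most $2$. ∎

**Upper bound.** Let $V=\operatorname{Row}A\cap\operatorname{Row}B$ and $Q=BP_VA^\top$. As in [1], we split the target parameter into systematic and idiosyncratic parts:
$$B\theta=Qs+B(I-P_V)\theta,\qquad\|Q\|\le1,\quad\operatorname{rank}B(I-P_V)=k .\tag{3}$$
Fix $j$, and let $y$ be the projection of $s$ onto its first $j+1$ coordinates. For $j\ge1$, place the catalog of Lemma 3 in these coordinates. It yields $\hat y$ with $\|y-\hat y\|\le96a^{11/2}\varepsilon_j$. For $j=0$, the rating of a single item reveals $y$ exactly.

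Apply Lemma 12 to each user, with $\hat\phi=Q\hat y$, $e=Q(y-\hat y)$ and $\xi=B\theta-Qy$. By (3), $\xi$ lies in a known subspace of dimension at most $d_j$. If $k<a$, then $d_j+1\le2a$, and minimizing over $j$ gives the bound. If $k\ge a$, then $d_0\le2k\le2d_j$ for every $j$, so $j=0$ suffices. ∎

**The corollary.** In part 1, the hypothesis gives $a^{-4}\varepsilon_iN\ge a\sqrt N$ for all $i\ge j$. Those terms of $\Phi(a^{-4})$ are at least $(k+a)\sqrt N$. The terms with $i<j$ are at least $d_{j-1}\sqrt N$. In part 2, the $j$-th term of $\Phi(a^6)$ is at most $(d_j+1)\sqrt N\le2d_{j-1}\sqrt N$. ∎

### A.6 Proof of Theorem 7

We use two classical results, both proved in [20].

- *Blaschke–Santaló inequality.* A symmetric convex body $W$ and its polar satisfy $\operatorname{vol}(W)\operatorname{vol}(W^\circ)\le\operatorname{vol}(\mathbb B)^2$.
- *Volume ratio theorem* [20, Theorem 6.1]. Let $W'\supseteq\mathbb B$ be a symmetric convex body with $\operatorname{vol}(W')\le v^a\operatorname{vol}(\mathbb B)$. For each $1\le j<a$, some subspace $F$ of codimension $j$ satisfies $W'\cap F\subseteq(4\pi v)^{a/j}\mathbb B$.

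Fix a catalog. Each list corresponds to at most two cells. By Theorem 2 with $\Omega=\mathbb B$ and $\delta=1/2$, some cell meets $\mathbb B$ in a convex set $S$ of measure at least $(2m)^{-Ca}/K$.

We have $\int\operatorname{vol}(S\cap(2s-S))\,ds=2^{-a}\operatorname{vol}(S)^2$, and the integrand vanishes outside $S$. So for some $s_0\in S$, the symmetric set $(S-s_0)\cap(s_0-S)$ has volume at least $2^{-a}\operatorname{vol}(S)$. Let $W$ be its closure scaled by $1/2$. Then $W\subseteq\mathbb B$ and $s_0+W\subseteq S$. Moreover, $\operatorname{vol}(W)\ge v^{-a}\operatorname{vol}(\mathbb B)$ with $v=4(2m)^CK^{1/a}$.

Apply the two results to $W^\circ\supseteq\mathbb B$ with $j=\lfloor a/2\rfloor\ge a/3$. We obtain $F$ with $W^\circ\cap F\subseteq r^{-1}\mathbb B$, where $r=(4\pi v)^{-3}$. By duality, $P_EW\supseteq r\mathbb B\cap E$ for every subspace $E\subseteq F$.

Since $\dim(F\cap s_0^\perp)\ge a/2-1\ge a/4$, we may choose $E\subseteq F\cap s_0^\perp$ of dimension $q=\min\{\kappa b,\lceil a/4\rceil\}\ge\kappa b/4$. The hypothesis on $N$, with its constant large enough, gives $rN\ge a\sqrt N$. Lemma 11 now gives regret at least $c(k+q)\sqrt{UH}\ge(c/4)\,b\sqrt{UH}$. ∎

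### A.7 Proof of Theorem 8

Let $G=\lceil100\sqrt{aN}\rceil$ and $\varphi=\pi/G$. For each pair of coordinates, form a shelf of $G$ equally spaced unit vectors in their plane. The best item on a shelf gives the direction of the projection of $s$ onto that plane, up to angle $\varphi$.

Let $\alpha$ be the best item overall and $\beta$ its rating. If $\beta=0$, then $s=0$. Otherwise choose $i$ with $|\alpha_i|\ge1/\sqrt2$. Then $|s_i-\beta\alpha_i|\le\beta\tan\varphi$. So $s_i$ is known to within $O(\varphi)$, and $|s_i|\ge0.6\beta$.

Every coordinate satisfies $|s_r|\le\beta/\cos\varphi$, so $|s_r/s_i|\le2$. The shelf for $\{i,r\}$ therefore determines this ratio to within $O(\varphi)$. Altogether, $s$ is known to within $O(\sqrt a\,\varphi)=O(N^{-1/2})$. Equation (3) and Lemma 12 with $d=k$ give the regret bound.

For a single list with $m=\binom a2$ and $K=mG$, we have $K^{6/a}=O(N^{3/4})$ when $a\ge4$. The hypothesis of Theorem 7 then holds once $N\ge a^C$. ∎
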